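# Near-Optimal Stochastic Gradient Methods for $f$-divergence Robust Optimization with Noisy Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust optimization of $n$ convex losses over an $f$-divergence ball of radius $\rho/n$, when losses and subgradients may be observed with noise. For $L$-Lipschitz losses on a domain of radius $R$, Namkoong and Duchi gave a bandit method with iteration bound $O((R^2L^2+\rho)/\epsilon^2)$. We determine the optimal number of queries under bounded noise for every $f$, $\rho$, $n$ and $\epsilon$, up to logarithmic factors and a constant factor in $\epsilon$. For the $\chi^2$ divergence with $\rho\le n$, the term $\rho/\epsilon^2$ improves to $\min\{\rho/\epsilon^2,\ R^2L^2\rho^2/(n^2\epsilon^4)\}$. At a fixed radius and for large $n$, the Cressie–Read divergence of order $k>1$ costs $\epsilon^{-\max\{4,\,k/(k-1)\}}$ queries, and noise in the losses raises the exponent exactly when $k>4/3$. The method works in any mirror geometry, never projects onto the divergence ball, and updates its weights in logarithmic time for every $f$.

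## 1 Introduction

A distributionally robust objective gives more weight to the parts of a population on which a model does badly. A stochastic method must find those parts while the model is changing. This is harder when each part is a user, a site or a simulated scenario whose loss can only be sampled. One can learn a weight for every part, at a cost that grows with their number. One can also measure a randomly chosen part accurately each time it is needed. We show that the optimal method does both, on different ranges of the likelihood ratio.

Let $f:\mathbb R_+\to\mathbb R\cup\{\infty\}$ be closed, convex and finite near $1$, with $f(1)=0$. For $n\ge2$ and $\rho>0$, write $r=\rho/n$ and consider

$$
\underset{x\in\mathcal X}{\text{minimize}}\ \ F(x):=\max_{p\in\mathcal P}\sum_{i=1}^np_i\ell_i(x),\qquad 
\mathcal P:=\Big\{p\in\mathbb R^n_+:\ \sum_ip_i=1,\ \frac1n\sum_if(np_i)\le r\Big\}. \tag{1}
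$$

The set $\mathcal X$ is compact and convex, the losses $\ell_i:\mathcal X\to[0,1]$ are convex, and $F^\star=\min F$. We are given a differentiable function $\psi$ that is $1$-strongly convex for a norm $\|\cdot\|$, and a point $x_1$ whose Bregman divergence satisfies $B_\psi(x,x_1)\le R^2$ on $\mathcal X$.

A *query* $(x,i)\in\mathcal X\times[n]$ returns a value $Y$ and a vector $\widehat g$, drawn with new randomness, such that

$$
Y\in[0,1],\quad \mathbb EY=\ell_i(x),\quad \mathbb Ee^{t(Y-\ell_i(x))}\le e^{\sigma^2t^2/2}\ \ (t\in\mathbb R),\quad \mathbb E\widehat g\in\partial\ell_i(x),\quad\|\widehat g\|_*\le L. \tag{2}
$$

Here $\sigma\in[0,\frac12]$. Exact values correspond to $\sigma=0$. By Hoeffding's lemma, $\sigma=\frac12$ assumes only boundedness. We write $G=RL$ and assume $G\ge1$.

Namkoong and Duchi [14] treat (1) as a game between mirror descent on $x$ and a bandit algorithm on $p$. For Cressie–Read divergences they obtain iteration bounds that are at best $O((G^2+\rho)/\epsilon^2)$. They work with exact values, and they have $O(\log n)$-time updates for a modified $\chi^2$ ball. Their analysis controls the gap against a fixed saddle point, which is weaker than controlling $F(\widehat x)-F^\star$. Im and Grigas [11] later gave a high-probability analysis for $\chi^2$.

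With noisy values, (1) is a form of group distributionally robust optimization. When $\mathcal P$ is the whole simplex, $O((G^2+n\log n)/\epsilon^2)$ queries suffice and this is nearly optimal [9, 15, 17]. Soma et al. [15] also treat permutahedra, and Wang and Yang [16] treat conditional value at risk and the $\chi^2$ penalty. These methods keep one dual variable per loss.

Bounds independent of $n$ come from a second line of work. With exact values, Levy et al. [12] need $\widetilde O(\epsilon^{-3})$ queries for a $\chi^2$ ball of fixed radius. Replacing each exact value by an average of about $\epsilon^{-2}$ noisy ones raises this count to $\epsilon^{-5}$. Hu et al. [10] use such inner averages to obtain $O(\epsilon^{-4})$ for convex nested objectives with a Lipschitz outer function. The outer function in the dual of (1) is in general not uniformly Lipschitz. For statistical rates with exact losses, see [4, 13].

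Our bounds depend on the ball through the mass that it can move onto or off a set of $m$ indices:

$$
\Delta_m:=\max_{p\in\mathcal P}\ \max_{|S|=m}\Big|\sum_{i\in S}p_i-\frac mn\Big|,\qquad 1\le m\le n/2.
$$

For $\epsilon\in(0,1]$, put $u_m=\Delta_m^2/\epsilon^2$ and

$$
X_m:=\frac nm\,G^2u_m(1+\sigma^2u_m),\qquad 
\mathsf C(\epsilon):=\frac{G^2}{\epsilon^2}+\max_{m:\,\Delta_m\ge\epsilon}\min\{nu_m,\ X_m\}, \tag{3}
$$

where an empty maximum is zero. We show that $\widetilde O(\mathsf C(\epsilon))$ queries give $\mathbb EF(\widehat x)-F^\star=O(\epsilon)$. We prove a matching lower bound for every $f,\rho,n,\epsilon$ when $\sigma$ is of constant order. For the $\chi^2$ divergence with $\rho\le n$ and $\sigma=\frac12$, the optimal complexity is

$$
\widetilde\Theta\left(\frac{G^2}{\epsilon^2}+\min\Big\{\frac{\rho}{\epsilon^2},\ \frac{G^2\rho^2}{n^2\epsilon^4}\Big\}\right). \tag{4}
$$

Up to logarithms, the robust problem therefore costs as much as ordinary stochastic gradient descent down to accuracy $\rho/n$. This is the size of the remainder in the statistical guarantee that motivates the formulation [14, Eq. (4)]. At a fixed radius, (4) replaces a cost of $n/\epsilon^2$ by $\min\{n/\epsilon^2,\epsilon^{-4}\}$.

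Section 2 describes the method. Section 3 gives its guarantees, the lower bound, and explicit rates for power divergences. Section 4 discusses the cost of the updates. Proofs are in the appendices.

## 2 A layered mirror descent algorithm for the minimax problem

Subtracting a tangent at $1$ from $f$ does not change $\mathcal P$, so we assume $f\ge0$. We set $f=\infty$ on the negative axis. A bar denotes an average over $i\in[n]$.

We cut the deviation $np_i-1$ into dyadic pieces. Cover $\mathbb R_+$ by the intervals $[a,a+b]$ with $a\in\{0,\epsilon,2\epsilon,4\epsilon,\dots\}$ and $b=\max\{a,\epsilon\}$. For a sign $s\in\{\pm1\}$, let

$$
M^s(a):=\max_{p\in\mathcal P}\frac1n\sum_i\big(s(np_i-1)-a\big)_+\le1 .
$$

A *layer* $j$ is a sign $s_j$ and one of these intervals $[a_j,a_j+b_j]$ such that $M_j:=M^{s_j}(a_j)\ge\epsilon$. Its cost function is

$$
\phi_j(w):=\frac{f(1+s_j(a_j+w))-f(1+s_ja_j)}{r}\quad\text{for }w\in[0,b_j],
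$$

with $\phi_j=\infty$ elsewhere. The subtracted term is finite because $M_j>0$. On $\mathbb R_+$, the function $\phi_j$ is closed, convex and nondecreasing, with $\phi_j(0)=0$. For $p\in\mathcal P$, define $w^p_{j,i}:=\min\{(s_j(np_i-1)-a_j)_+,\,b_j\}$.

**Lemma 1.**

(a) *If all $\phi_j(w_j)$ are finite, then $1+\sum_js_jw_j\ge0$ and $f(1+\sum_js_jw_j)/r\le\sum_j\phi_j(w_j)$.*

(b) *Every $p\in\mathcal P$ satisfies*
$$
\bar w^p_j\le M_j,\qquad \frac1n\sum_{i,j}\phi_j(w^p_{j,i})\le1,\qquad \frac1n\sum_i\Big|np_i-1-\sum_js_jw^p_{j,i}\Big|\le2\epsilon .
$$

(c) *For each layer there is an $m\le n/2$ with $\epsilon\le M_j\le\Delta_m$ and $b_j\le n\Delta_m/m$.*

Each layer becomes a separate maximizing player. A *stored* layer learns one weight per index. It uses exponential weights [1], with exploration decoupled from play as in [2]. A *fresh* layer keeps no weights. It occasionally estimates one loss by averaging, as in [10], and plays a best response to the estimate. Layer $j$ is stored if

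$$
\frac{nM_j^2}{\epsilon^2}\ \le\ \frac{G^2b_jM_j}{\epsilon^2}\Big(1+\frac{\sigma^2M_j^2}{\epsilon^2}\Big), \tag{5}
$$

and fresh otherwise. Up to logarithms, the two sides are the query costs of the two options. A layer of small mass $M_j$ needs its losses only to accuracy about $\epsilon/M_j$. This way of dividing effort is in the spirit of multilevel Monte Carlo [7, 12].

The minimizing player controls $\theta=(x,\eta,\lambda,\tau)$. Here $\eta\in[0,1]$ and $\lambda\in[\epsilon,2]$ are the usual multipliers for the normalization and divergence constraints. A fresh layer also has a multiplier $\tau_j\in[0,1]$ for the redundant constraint $\bar w_j\le M_j$. For stored layers we fix $\tau_j=0$. Call the resulting domain $\Theta$. The payoff is

$$
\begin{aligned}
\mathcal L(\theta,w)&:=\bar\ell(x)+\lambda+\sum_j\Big(\tau_jM_j+\frac1n\sum_iU_{j,i}(\theta,w_{j,i})\Big),\\
U_{j,i}(\theta,w)&:=w\big(s_j(\ell_i(x)-\eta)-\tau_j\big)-\lambda\phi_j(w).
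\end{aligned}
$$

We use the mirror map $\Psi(\theta)=L^2\psi(x)+\frac12\eta^2+\frac12\|\tau\|_2^2-\log\lambda$. The logarithmic barrier, familiar from bandit algorithms [5], controls the large gradients at small $\lambda$ noted in [14].

Let $\mathsf W_j(z,\lambda)$ be the smallest maximizer of $zw-\lambda\phi_j(w)$. Let $\phi_j'$ be the right derivative, taken to be $\infty$ at and beyond the right end of the domain. Let $J$ be two plus the number of layers, and set

$$
D=G^2+2+\log\frac2\epsilon,\qquad \delta_j=\frac{\epsilon}{JM_j},\qquad N_j=\frac{4DJb_j}{\epsilon\delta_j},\qquad n_j=1+\Big\lceil\frac{2\sigma^2}{\delta_j^2}\log\frac{Jb_j}\epsilon\Big\rceil,
$$

$$
T=\Big\lceil\max\Big\{\frac{4DJ^2}{\epsilon^2},\ \max_{j\text{ fresh}}N_j,\ \max_{j\text{ stored}}\frac{64n\log(n+1)}{\delta_j^2}\Big\}\Big\rceil,\qquad \alpha=\frac D{\epsilon T},\qquad \gamma=\sqrt{\frac{\log(n+1)}{4nT}} .
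$$

For a fresh layer, let $\pi_j=N_j/T\le1$. Note that $\delta_j\le1/J$ for every layer.

---

**Algorithm 1** Layered Mirror Descent

Start from $\theta_1=(x_1,0,2,0)$. For each stored layer, let $q_j$ be uniform on $\{0,1,\dots,n\}$. For $t=1,\dots,T$, carry out the steps below, with all queries made at $x_t$.

1. Query a uniformly random index for a subgradient estimate $\widehat g_0$.
2. For each fresh layer, set $\omega_j=w_j=0$ with probability $1-\pi_j$. Otherwise draw $I_j$ uniformly, average $n_j$ values at $I_j$ to get $\widehat Y$, and set
$$\omega_j=1/\pi_j,\qquad w_j=\mathsf W_j\big(s_j(\widehat Y-\eta_t)-\tau_{t,j},\ \lambda_t\big).$$
3. For each stored layer, write $v_{j,i}=nM_jq_{j,i}$ and draw $I_j\sim q_j$. If $I_j=0$, set $\omega_j=w_j=0$. Otherwise set
$$\omega_j=1/(nq_{j,I_j}),\qquad w_j=\min\{v_{j,I_j},\ \mathsf W_j(1,\lambda_t)\}.$$
4. For each stored layer, query a value $Y$ at a new uniform index $i\in[n]$. Multiply $q_{j,i}$ by
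$$\exp\Big(\gamma n\big[s_j(Y-\eta_t)-\min\{1,\lambda_t\phi_j'(v_{j,i})\}\big]\Big)$$
and renormalize $q_j$.
5. For each layer with $\omega_j>0$, make a new query at $I_j$ for a subgradient estimate $\widehat g_j$. With $y_j=\omega_jw_j$, form
$$\widehat\nabla_x=\widehat g_0+\sum_js_jy_j\widehat g_j,\qquad \widehat\nabla_\eta=-\sum_js_jy_j,\qquad \widehat\nabla_\lambda=1-\sum_j\omega_j\phi_j(w_j),$$
and $\widehat\nabla_{\tau_j}=M_j-y_j$ for fresh $j$.
6. Set $\theta_{t+1}=\operatorname{argmin}_{\theta\in\Theta}\{\alpha\langle\widehat\nabla,\theta\rangle+B_\Psi(\theta,\theta_t)\}$.

Return $\widehat x=\frac1T\sum_tx_t$.

---

## 3 Regret and complexity bounds

Let $w_{t,j,i}$ be the weight that layer $j$ would compute in iteration $t$ if it selected index $i$. For a fresh layer this is a random variable. Let $\mathbb E_t$ denote expectation given the history before iteration $t$, and put

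$$
\mathcal L_t(\theta):=\mathbb E_t\,\mathcal L(\theta,w_t),\qquad A:=\frac1T\sum_{t=1}^T\sum_{j\text{ fresh}}\delta_j\,\mathbb E\,\bar w_{t,j}.
$$

The weights $w_t$ need not describe a point of $\mathcal P$, and a fresh layer may use much more mass than $M_j$. The quantity $A$ measures the resulting error. It enters the bounds for the two players with opposite signs.

**Lemma 2.** *The minimizing player satisfies* $\ \frac1T\sum_t\mathbb E\,\mathcal L_t(\theta_t)\le F^\star+5\epsilon-A$.

**Lemma 3.** *The layers satisfy*
$$
\mathbb E\Big[\sup_{p\in\mathcal P}\frac1T\sum_t\big(\mathcal L(\theta_t,w^p)-\mathcal L_t(\theta_t)\big)\Big]\le\epsilon+A .
$$

The proofs are in Appendices A.2 and A.3. Because the supremum in Lemma 3 is inside the expectation, adding the two bounds controls the suboptimality itself (Appendix A.4).

**Theorem 1.** *For every $f$, $\rho$, $n$, $\sigma$ and $\epsilon\in(0,1]$, Algorithm 1 satisfies*
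$$\mathbb EF(\widehat x)-F^\star\le8\epsilon.$$
*Its expected number of queries is at most $C\,\mathsf C(\epsilon)\Lambda^7$, where $\Lambda=1+\log\mathsf C(\epsilon)$ and $C$ is a universal constant.*

We have not optimized the power of $\Lambda$.

### 3.1 Lower bounds

Define
$$
\underline{\mathsf C}(\epsilon):=\frac{G^2}{\epsilon^2}+\max_{m:\,\Delta_m\ge\epsilon}\min\{n(1+\sigma^2u_m),\ X_m\}.
$$

**Theorem 2.** *Fix $f,\rho,n,\sigma$, constants $R,L$ with $RL\ge1$, and $\epsilon\in(0,1]$. Suppose that a randomized method has expected suboptimality below $\epsilon/64$ on every Euclidean instance of (1)–(2), in every dimension. Then its worst-case expected number of queries is at least $\underline{\mathsf C}(\epsilon)/512$.*

Appendix B gives the proof. Since $u_m\ge1$ in both maxima,
$$
\sigma^2\,\mathsf C(\epsilon)\le\underline{\mathsf C}(\epsilon)\le\tfrac54\mathsf C(\epsilon).
$$
For $\sigma=\frac12$, Theorems 1 and 2 therefore match for all parameters, up to $\Lambda^7$ and a constant factor in the accuracy. They also match for every $\sigma$ if $G^2u_m\le m$ whenever $\Delta_m\ge\epsilon$, because then $\mathsf C\le\underline{\mathsf C}$.

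When both $\sigma$ and $n$ are small, the bounds need not match. For example, with exact oracles in Euclidean space, the bound $\widetilde O(n(G/\epsilon)^{2/3}+G^2/\epsilon^2)$ of Carmon and Hausler [3] can be smaller than $\mathsf C(\epsilon)$. We claim no optimality in that regime.

### 3.2 Power divergences

Let $f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$, defined by limits at $k\in\{0,1\}$, and let $k_*=k/(k-1)$ for $k>1$. In this subsection the constants $c_k$, $C_k$ and those hidden in $\lesssim$ and $\asymp$ depend only on $k$. Both corollaries are proved in Appendix C.

**Corollary 1.** *Let $f=f_k$ and $\sigma=\frac12$, so that $\mathsf C\asymp\underline{\mathsf C}$.*

(a) *For every $k\in\mathbb R$, $\mathsf C(\epsilon)\lesssim(G^2+\min\{\rho,n\})/\epsilon^2$. If $\epsilon\ge C_k\rho/n$, then $\mathsf C(\epsilon)\asymp G^2/\epsilon^2$.*

(b) *If $k\ge4/3$ and $\rho\le n$, then*
$$\mathsf C(\epsilon)\asymp\frac{G^2}{\epsilon^2}+\min\Big\{\frac\rho{\epsilon^2},\frac{G^2\rho^2}{n^2\epsilon^4}\Big\}.$$

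(c) *If $1<k<4/3$, $\rho=n$, $G=1$ and $\epsilon\le c_k$, then*
$$\mathsf C(\epsilon)\asymp\min\Big\{\frac n{\epsilon^2},\ \frac{(n\epsilon^2)^{(4-3k)/(2-k)}}{\epsilon^4},\ \frac1{\epsilon^{k_*}}\Big\}.$$

(d) *If $k<1$, $\rho\le n$ and $\epsilon\le c_k\rho/n$, then $\mathsf C(\epsilon)$ has the order of the expression in (b) plus $\rho^2/(n\epsilon^2)$.*

By part (a), Theorem 1 is never worse than the bound of [14] by more than logarithms, although it uses a weaker oracle and a stronger error criterion. Part (c) shows a range in which the optimal cost grows as a fractional power of $n$.

For large $n$ we also obtain the optimal dependence on the noise level.

**Corollary 2.** *Let $f=f_k$ with $k>1$, $\rho=n$, $\epsilon\le c_k$ and $n\ge C_kG^2\epsilon^{-\max\{2,k_*\}}$. For every $\sigma\in[0,\frac12]$,*
$$
\mathsf C(\epsilon)\asymp\underline{\mathsf C}(\epsilon)\asymp G^2\big(\epsilon^{-2}+\epsilon^{-k_*}+\sigma^2\epsilon^{-4}\big).
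$$

The first two exponents are those of the statistical rates in [4]. The last term is the cost of noise. For constant $\sigma>0$, it raises the exponent exactly when $k>4/3$.

## 4 Efficient updates for every $f$

We count arithmetic operations, random draws and one-dimensional computations with $f$ at unit cost. The last group consists of evaluating $f$, its one-sided derivatives and $\mathsf W_j$, and solving (6) below. Let $\mathsf{Cost}(\mathrm{grad})$ cover one query, one vector addition and one mirror step in $x$.

A stored layer keeps its $n+1$ unnormalized weights in a binary tree of partial sums. Step 3 samples one leaf and Step 4 changes one leaf, each in $O(\log n)$ time. A fresh layer stores only $\tau_j$. Step 6 separates over the blocks of $\theta$. The updates of $\eta$ and $\tau$ are clipped gradient steps, and $\lambda_{t+1}$ is $\lambda_t/(1+\alpha\lambda_t\widehat\nabla_\lambda)$ clipped to $[\epsilon,2]$.

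It remains to compute the numbers $M_j$. Averaging $p$ within a set and within its complement keeps it in $\mathcal P$. Hence, for $\beta=m/n$, the largest value $\Delta_m^s$ of $s(\sum_{i\in S}p_i-\beta)$ with $|S|=m$ is the largest $\Delta\ge0$ satisfying

$$
\beta f\Big(1+\frac{s\Delta}\beta\Big)+(1-\beta)f\Big(1-\frac{s\Delta}{1-\beta}\Big)\le r. \tag{6}
$$

The left side is jointly convex in $(\beta,\Delta)$, so $\Delta_m^s$ is concave in $m$. Bisection therefore finds $M^s(a)=\max_{1\le m<n}(\Delta_m^s-am/n)_+$ in $O(\log n)$ steps.

Appendix A.4 shows that $J=O(\Lambda)$, that $T=O(\mathsf C\Lambda^3)$, and that $n\le\mathsf C$ if any layer is stored. The expected running time is thus $O(\mathsf{Cost}(\mathrm{grad})\,\mathsf C\Lambda^7+\Lambda\log n)$.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 1

Since $M^s$ is nonincreasing and vanishes for $a\ge n$, the layers of each sign form a finite initial segment of the intervals.

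(a) Fix a sign $s$ and add its layers in increasing order. The sum $W$ of the weights preceding layer $j$ is at most $a_j$. By convexity,
$$f(1+s(W+w_j))-f(1+sW)\le r\phi_j(w_j).$$
With $W^s=\sum_{j:s_j=s}w_j$, it follows that $f(1+sW^s)\le r\sum_{j:s_j=s}\phi_j(w_j)$. The point $1+W^+-W^-$ lies between $1-W^-$ and $1+W^+$. The value of $f$ there is at most the larger of the two endpoint values, and hence at most their sum. This value is finite, so the point is nonnegative.

(b) The first inequality follows from the definition of $M_j$. Let $a^s$ be the left endpoint of the first interval that is not a layer of sign $s$. Fix $i$ and write $np_i-1=sz$ with $z\ge0$. Only layers of sign $s$ have nonzero weight at $i$, and their weights sum to $\min\{z,a^s\}$. Their costs telescope to
$$f(1+s\min\{z,a^s\})/r\le f(np_i)/r.$$
Averaging over $i$ proves the second inequality. The omitted part is $(z-a^s)_+$, whose average is at most $M^+(a^+)+M^-(a^-)<2\epsilon$.

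(c) Let $p$ attain $M_j$, and let $S=\{i:s_j(np_i-1)>a_j\}$. This set is nonempty because $M_j>0$. It is proper because $\sum_i(np_i-1)=0$. The mass of $S$ differs from $|S|/n$ by $M_j+a_j|S|/n$, and the complement of $S$ has the same absolute deviation. For $m=\min\{|S|,n-|S|\}$ we obtain $\Delta_m\ge M_j+a_jm/n$. Since $b_j=\max\{a_j,\epsilon\}$ and $M_j\ge\epsilon$, the claim follows. ∎

### A.2 Proof of Lemma 2

*The comparator.* Let $x^\star$ minimize $F$. The uniform distribution satisfies Slater's condition for the maximization defining $F(x^\star)$. So there are $\eta^\star\in\mathbb R$ and $\lambda^\star\ge0$ with

$$
\bar\ell(x^\star)+\lambda^\star+\frac1n\sum_iH(\ell_i(x^\star)-\eta^\star)\le F^\star,\qquad H(v):=\sup_{z:\,f(1+z)<\infty}\Big\{zv-\frac{\lambda^\star}rf(1+z)\Big\}.
$$

The function $H$ is convex and $H\ge H(0)=0$. This gives $\lambda^\star\le1$. It also shows that projecting $\eta^\star$ onto $[0,1]$ increases no term, so we may take $\eta^\star\in[0,1]$.

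By Lemma 1(a), $\mathcal L((x^\star,\eta^\star,\lambda^\star,0),w)\le F^\star$ for all weights of finite cost. Let $\theta^\circ=(x^\star,\eta^\star,\lambda^\star+\epsilon,\tau^\circ)$, where $\tau_j^\circ=2\delta_j\le1$ for fresh layers. Then $\theta^\circ\in\Theta$. Since $\delta_jM_j=\epsilon/J$,

$$
\mathcal L_t(\theta^\circ)\le F^\star+3\epsilon-2\sum_{j\text{ fresh}}\delta_j\,\mathbb E_t\bar w_{t,j}. \tag{7}
$$

Moreover $B_\Psi(\theta^\circ,\theta_1)\le G^2+\frac12+\frac2J+\log\frac2\epsilon\le D$.

*The gradient estimates.* Every weight computed by the algorithm satisfies

$$\lambda_t\phi_j(w)\le w. \tag{8}$$

For a fresh layer, $w$ maximizes $zw-\lambda_t\phi_j(w)$ for some $z\le1$, and comparison with $w=0$ gives (8). For a stored layer, the concave function $w-\lambda_t\phi_j(w)$ is nonnegative between $0$ and its maximizer.

By Lemma 1(a), each $\ell_i(x)$ has a nonnegative coefficient in $\mathcal L_t$. The remaining terms are affine in $\theta$, so $\mathcal L_t$ is convex. Each nonzero $\omega_j$ is $1/n$ divided by the probability of selecting $I_j$, and $\widehat g_j$ comes from a new query. Hence $\mathbb E_t\widehat\nabla\in\partial\mathcal L_t(\theta_t)$.

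The choices of $N_j$ and $T$ give
$$4\alpha Jb_j/\pi_j=\delta_j\ \text{ for fresh }j,\qquad 4\alpha J^2\le\epsilon. \tag{9}$$
A stored layer has $y_j\le M_j\le1$, and a fresh layer has $y_j\le b_j/\pi_j$. In both cases $\alpha y_j\le1/(4J^2)$. By (8), $-\sum_jy_j\le\lambda_t\widehat\nabla_\lambda\le2$. In particular, $\alpha\lambda_t\widehat\nabla_\lambda\ge-\frac12$.

Let $V_t=1+\sum_jy_j^2$. The Cauchy–Schwarz inequality and $J\ge2$ give

$$
\|\widehat\nabla_x\|_*^2\le L^2JV_t,\qquad \widehat\nabla_\eta^2\le JV_t,\qquad\|\widehat\nabla_\tau\|_2^2\le JV_t,\qquad(\lambda_t\widehat\nabla_\lambda)^2\le2JV_t .
$$

*The regret.* The optimality condition in Step 6 yields the usual inequality

$$
\alpha\langle\widehat\nabla,\theta_t-\theta^\circ\rangle\le B_\Psi(\theta^\circ,\theta_t)-B_\Psi(\theta^\circ,\theta_{t+1})+\sup_{\theta\in\Theta}\{\alpha\langle\widehat\nabla,\theta_t-\theta\rangle-B_\Psi(\theta,\theta_t)\}.
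$$

By strong convexity, the $x$, $\eta$ and $\tau$ blocks each contribute at most $\alpha^2JV_t/2$ to the supremum. With $y=\alpha\lambda_t\widehat\nabla_\lambda\ge-\frac12$, the $\lambda$ block contributes at most

$$\sup_{z>0}\{y(1-z)-(z-1-\log z)\}=y-\log(1+y)\le y^2\le2\alpha^2JV_t .$$

The supremum is therefore at most $4\alpha^2JV_t$. For a fresh layer, $\mathbb E_ty_j^2\le(b_j/\pi_j)\mathbb E_t\bar w_{t,j}$. The other terms of $V_t$ sum to at most $J$. Summing over $t$ and using (9),

$$
\frac1T\sum_t\mathbb E[\mathcal L_t(\theta_t)-\mathcal L_t(\theta^\circ)]\le\frac D{\alpha T}+4\alpha J^2+A\le2\epsilon+A .
$$

Adding the average of (7) proves the lemma. ∎

### A.3 Proof of Lemma 3

The difference $\mathcal L(\theta_t,w^p)-\mathcal L_t(\theta_t)$ is a sum over layers. We bound each layer's contribution uniformly in $p$, and write $U(w)=U_{j,i}(\theta_t,w)$.

*Fresh layers.* The weight $w=w_{t,j,i}$ maximizes $U(w)+we$, where $e=s_j(\widehat Y-\ell_i(x_t))$. We have $\mathbb E_te=0$ and $e\le1$. By (2) and the choice of $n_j$, $\mathbb P_t(e>\delta_j)\le\epsilon/(Jb_j)$.

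Let $w'$ maximize $U$. It is determined by the history, and $U(w)+we\ge U(w')+w'e$. Taking expectations,

$$
\max U-\mathbb E_tU(w)\le\mathbb E_t[we]\le\delta_j\mathbb E_tw+b_j\mathbb P_t(e>\delta_j)\le\delta_j\mathbb E_tw+\epsilon/J .
$$

After averaging over $i$ and $t$, the layer contributes at most $\epsilon/J$ plus its term in $A$.

*Stored layers.* Let $\kappa=\mathsf W_j(1,\lambda_t)$ and $z=s_j(\ell_i(x_t)-\eta_t)\in[-1,1]$. For $v\ge0$ define

$$
\widetilde\phi(v)=\lambda_t\phi_j(\min\{v,\kappa\})+(v-\kappa)_+,\qquad\widetilde U(v)=zv-\widetilde\phi(v).
$$

The number $1$ is a subgradient of $\lambda_t\phi_j$ at $\kappa$. So $\widetilde\phi$ is convex, its right derivative is $\min\{1,\lambda_t\phi_j'\}$, and $\widetilde\phi\le\lambda_t\phi_j$. Thus $\widetilde U\ge U$, while
$$U(\min\{v,\kappa\})-\widetilde U(v)=(1-z)(v-\kappa)_+\ge0.$$
By concavity of $\widetilde U$,

$$
U(w^p_{j,i})-U(w_{t,j,i})\le\zeta_{t,i}(w^p_{j,i}-v_{j,i}),\qquad \zeta_{t,i}:=z-\min\{1,\lambda_t\phi_j'(v_{j,i})\}.
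$$

Put $\zeta_{t,0}=0$, and let $q_t$ be the layer's distribution at the start of iteration $t$. By Lemma 1(b), the numbers $w^p_{j,i}/(nM_j)$ sum to at most one. The layer's contribution, summed over $t$, is therefore at most $M_j\mathcal R$, where

$$\mathcal R:=\max_{0\le i\le n}\sum_t\zeta_{t,i}-\sum_t\langle q_t,\zeta_t\rangle .$$

Step 4 is an exponential weights update with rate $\gamma$ and a $1$-sparse estimate $\widehat\zeta_t$. This estimate satisfies
$$\mathbb E_t\widehat\zeta_t=\zeta_t,\qquad|\widehat\zeta_{t,i}|\le2n,\qquad\mathbb E_t\widehat\zeta_{t,i}^2\le4n.$$
Since $T\ge n\log(n+1)$, we have $2\gamma n\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and telescoping the logarithm of the total weight,

$$
\mathbb E\Big[\max_i\sum_t\widehat\zeta_{t,i}-\sum_t\langle q_t,\widehat\zeta_t\rangle\Big]\le\frac{\log(n+1)}\gamma+4\gamma nT .
$$

The same elementary inequality gives $\mathbb E_te^{\gamma(\zeta_{t,i}-\widehat\zeta_{t,i})}\le e^{4\gamma^2n}$. Iterating over $t$, summing over $i$ and applying Jensen's inequality,

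$$
\mathbb E\max_i\sum_t(\zeta_{t,i}-\widehat\zeta_{t,i})\le\frac{\log(n+1)}\gamma+4\gamma nT .
$$

Adding the last two bounds gives $\mathbb E\mathcal R\le8\sqrt{nT\log(n+1)}\le\delta_jT$. The layer thus contributes at most $M_j\delta_j=\epsilon/J$ to the average. There are fewer than $J$ layers, which proves the lemma. ∎

### A.4 Proof of Theorem 1

By Lemma 1(b), $|\ell_i(x)-\eta|\le1$ and $\sum_i(np_i-1)=0$, we have
$$\mathcal L(\theta,w^p)\ge\sum_ip_i\ell_i(x)-2\epsilon\qquad\text{for all }\theta\in\Theta,\ p\in\mathcal P.$$
Convexity of the losses and Lemmas 2 and 3 now give

$$
\mathbb EF(\widehat x)\le2\epsilon+\mathbb E\sup_p\frac1T\sum_t\mathcal L(\theta_t,w^p)\le2\epsilon+(\epsilon+A)+(F^\star+5\epsilon-A)=F^\star+8\epsilon .
$$

It remains to count queries. By Lemma 1(c), the smaller side of (5) is at most $\mathsf C$ for every layer. For a stored layer this implies $b_j\le n\le\mathsf C$. For a fresh layer it implies $b_j\le\mathsf C$, since $M_j\ge\epsilon$. As $\mathsf C\ge\epsilon^{-2}$, we obtain $J=O(\Lambda)$ and $D=O(G^2\Lambda)$. For fresh layers,

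$$
N_j=O\Big(\Lambda^3\,\frac{G^2b_jM_j}{\epsilon^2}\Big),\qquad n_j=O\Big(\Lambda^3\Big(1+\frac{\sigma^2M_j^2}{\epsilon^2}\Big)\Big).
$$

For stored layers, $n\log(n+1)/\delta_j^2=O(\mathsf C\Lambda^3)$. Hence $T=O(\mathsf C\Lambda^3)$, and the expected number of queries is at most
$$2JT+\sum_{j\text{ fresh}}N_j(n_j+1)=O(\mathsf C\Lambda^7).\qquad∎$$

## B Proof of Theorem 2

We take $\psi=\frac12\|\cdot\|_2^2$ and let $x_1$ be the center of $\mathcal X$. By rescaling $x$, it suffices to build instances whose radius times Lipschitz constant is at most $G$. Let $Q$ be the method's worst-case expected number of queries. We show that $Q$ is at least $1/256$ of each of the two terms of $\underline{\mathsf C}$.

### B.1 The term $G^2/\epsilon^2$

This bound is classical [8]. We repeat the argument of Garg et al. [6] to check that losses in $[0,1]$ suffice.

Let $d=\lceil G^2/\epsilon^2\rceil$ and $\mathcal X=[-1,1]^d$. Let every loss equal $\frac12+\frac\epsilon2\max_lz_lx_l$, with $z$ uniform on $\{\pm1\}^d$. The squared product of radius and Lipschitz constant is $d\epsilon^2/8\le G^2$.

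To answer a query, scan the coordinates in decreasing order of $|x_l|$, revealing their signs, and stop at the first one with $z_lx_l\ge0$. The revealed signs determine the value and a subgradient. Each new sign stops the scan with probability at least $\frac12$. So at most $2Q$ signs are revealed in expectation.

If some sign is unrevealed at the end, the conditional expected error is at least $\epsilon/4$. An expected error below $\epsilon/64$ thus requires all signs to be revealed with probability at least $15/16$. Hence $Q\ge d/4$.

### B.2 The second term

Fix $m$ with $\Delta_m\ge\epsilon$, and choose $s$ with $\Delta_m^s=\Delta_m$. Write $u=u_m$ and set

$$
\delta=\frac1{8\sqrt u},\qquad d=\min\{m,\lceil G^2u\rceil\},\qquad h=\lfloor n/m\rfloor\ge2 .
$$

*The instance.* Form $dh$ disjoint classes of indices, labelled $(l,c)\in[d]\times[h]$, each of size $\lfloor m/d\rfloor$. The classes with a given $l$ form block $l$. Draw $v_1,\dots,v_d$ independently and uniformly from $[h]$. Let $\mathcal X$ be the product of $d$ probability simplices in $\mathbb R^h$. An index in class $(l,c)$ has loss

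$$\ell_i(x)=\tfrac12+s\delta\big(\mathbf 1\{c=v_l\}-x_{l,c}\big).$$

The remaining indices have constant loss $\frac12$. The squared product of radius and Lipschitz constant is at most $d\delta^2/2\le G^2$. Gradients are exact and do not depend on $v$.

If $\sigma^2u<1$, values are exact too. Otherwise a query in class $(l,c)$ returns

$$Y=\tfrac12+s\big(\tfrac\sigma2\xi-\delta x_{l,c}\big),\qquad \xi\in\{\pm1\},\qquad\mathbb E\xi=\mu\mathbf 1\{c=v_l\},\qquad\mu:=\frac{2\delta}\sigma\le\frac14 .$$

This oracle satisfies (2).

*The error.* The average loss is $\frac12$ at every $x$. All losses equal $\frac12$ when $x_{l,v_l}=1$ for every $l$. Hence $F^\star=\frac12$.

Let $S$ be the union of the classes $(l,v_l)$. Its size $m'$ lies in $[m/2,m]$. Take a distribution attaining $\Delta_m^s$ that is constant on an $m$-set containing $S$, and average it over the complement of $S$. The result $p\in\mathcal P$ equals $\frac1n+\frac{s\Delta'}{m'}$ on $S$ and $\frac1n-\frac{s\Delta'}{n-m'}$ elsewhere, where $\Delta'=\Delta_mm'/m\ge\Delta_m/2$. Since $\sum_i(\ell_i(x)-\frac12)=0$,

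$$
F(x)-F^\star\ge s\Delta'\Big(\frac1{m'}+\frac1{n-m'}\Big)\sum_{i\in S}\big(\ell_i(x)-\tfrac12\big)\ge\frac\epsilon{16}\cdot\frac1d\sum_l(1-x_{l,v_l}). \tag{10}
$$

*Finding the hidden classes.* We apply the change of measure of [1] in each block. Let $Q_0=h\max\{1,\sigma^2u\}/8$, and suppose that $Q\le dQ_0/8$. By Markov's inequality, the probability that block $l$ receives more than $Q_0$ queries, averaged over $l$, is at most $\frac18$.

Fix $l$, and halt the method if it is about to exceed $Q_0$ queries in that block. Let $Z_c=\widehat x_{l,c}$ if the method finishes without being halted, and $Z_c=0$ otherwise. Let $P_c$ be the law of this run given $v_l=c$. Let $P_0$ be its law when the indicator $\mathbf 1\{c=v_l\}$ is replaced by zero in block $l$. Since $Z_c\ge0$ and $\sum_cZ_c\le1$,

$$\frac1h\sum_c\mathbb E_cZ_c\le\frac1h+\frac1h\sum_c\|P_0-P_c\|_{\rm TV}.$$

Let $t_c$ be the expected number of queries to class $(l,c)$ under $P_0$. Then $\sum_ct_c\le Q_0$.

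With exact values, the two runs agree until that class is queried. So $\|P_0-P_c\|_{\rm TV}\le t_c$, and the average distance is at most $Q_0/h=\frac18$.

With noisy values, the chain rule gives
$$D_{\rm kl}(P_0\|P_c)=-\frac{t_c}2\log(1-\mu^2)\le t_c\mu^2=\frac{t_c}{16\sigma^2u}.$$
By the inequalities of Pinsker and Jensen, the average distance is at most $\sqrt{Q_0/(32h\sigma^2u)}\le\frac18$.

In both cases $\frac1d\sum_l\mathbb E\widehat x_{l,v_l}\le\frac12+\frac18+\frac18=\frac34$. By (10), the expected error is at least $\epsilon/64$, a contradiction. Therefore

$$
Q>\frac{dh\max\{1,\sigma^2u\}}{64}\ge\frac{n}{2m}\min\{m,G^2u\}\,\frac{1+\sigma^2u}{128}=\frac{\min\{n(1+\sigma^2u),X_m\}}{256}.\qquad∎
$$

## C Proofs for power divergences

Write $\beta=m/n$. We use the following growth estimates:

- $f_k(1+z)\asymp z^2$ for $|z|\le\frac12$, and $f_k(1+z)\gtrsim z^2$ on $[-1,0]$.
- For $z\ge\frac12$, $f_k(1+z)$ has order $z^k$ if $k>1$, order $z\log(1+z)$ if $k=1$, and order $z$ if $k<1$.

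In particular $f_k(1+z)\gtrsim\min\{z^2,|z|\}$ for all $k$, and $f_k(1+z)\gtrsim\min\{z^2,|z|^{4/3}\}$ for $k\ge4/3$. Keeping only the first term of (6) gives the upper bounds below. For each lower bound, a small multiple of the stated value satisfies (6) with $s=1$. For $r\le1$,

$$
\begin{aligned}
&\Delta_m\lesssim\sqrt{r\beta}+r\quad\text{and}\quad\Delta_{\lfloor n/2\rfloor}\gtrsim\sqrt r&&\text{for all }k,&&(11)\\
&\Delta_m\lesssim\sqrt{r\beta}+r^{3/4}\beta^{1/4}&&\text{for }k\ge4/3,&&(12)\\
&\Delta_1\gtrsim r&&\text{for }k<1,&&(13)\\
&\Delta_m\asymp\beta^{1/k_*}&&\text{for }k>1,\ r=1.&&(14)
\end{aligned}
$$

### C.1 Proof of Corollary 1

For $\sigma=\frac12$ and $\Delta_m\ge\epsilon$, the $m$th term in (3) has order

$$\min\Big\{\frac{n\Delta_m^2}{\epsilon^2},\ \frac{G^2\Delta_m^4}{\beta\epsilon^4}\Big\}. \tag{15}$$

(a) By (11) and $\Delta_m\le1$, we have $n\Delta_m^2\lesssim\min\{\rho,n\}$. If $\epsilon\ge C_kr$ with $C_k$ large, then $\Delta_m\ge\epsilon$ and (11) force $\Delta_m\lesssim\sqrt{r\beta}$. In that case (15) is $\lesssim G^2r^2/\epsilon^4\le G^2/\epsilon^2$.

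(b) By (12), $\Delta_m^4/\beta\lesssim r^2$. Together with (a), this gives the upper bound. If $\epsilon\le c_k\sqrt r$, the choice $m=\lfloor n/2\rfloor$ gives the lower bound. Otherwise $G^2r^2/\epsilon^4\lesssim G^2$, and both sides have order $G^2/\epsilon^2$.

(c) By (14), expression (15) has order $\min\{n\Delta^2/\epsilon^2,\ \Delta^{4-k_*}/\epsilon^4\}$ with $\Delta=\Delta_m$. Up to constant factors, the admissible values of $\Delta$ fill $[\max\{\epsilon,n^{-1/k_*}\},1]$. The first entry increases in $\Delta$. The second decreases because $k_*>4$. They meet at $\Delta=(n\epsilon^2)^{-1/(k_*-2)}$.

The maximum is thus attained at $\Delta\asymp1$ if $n\le\epsilon^{-2}$, at the meeting point if $\epsilon^{-2}\le n\le\epsilon^{-k_*}$, and at $\Delta\asymp\epsilon$ if $n\ge\epsilon^{-k_*}$. Since $\frac{k_*-4}{k_*-2}=\frac{4-3k}{2-k}$, these cases give the three stated terms.

(d) By (11), each $m$ has $\Delta_m\lesssim\sqrt{r\beta}$ or $\Delta_m\lesssim r$. In the first case (15) is bounded as in (b). In the second it is $\lesssim nr^2/\epsilon^2=\rho^2/(n\epsilon^2)$. By (11) and (13), the choices $m=\lfloor n/2\rfloor$ and $m=1$ give the matching lower bounds. ∎

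### C.2 Proof of Corollary 2

By (14), $m\asymp n\Delta_m^{k_*}$. The assumption on $n$ therefore gives $G^2u_m\le m$ whenever $\Delta_m\ge\epsilon$. So both $\mathsf C$ and $\underline{\mathsf C}$ have order $G^2/\epsilon^2+\max_mX_m$, where

$$X_m\asymp G^2\Big(\frac{\Delta_m^{2-k_*}}{\epsilon^2}+\frac{\sigma^2\Delta_m^{4-k_*}}{\epsilon^4}\Big).$$

Up to constant factors, the admissible values of $\Delta_m$ fill $[\epsilon,1]$, and each summand is largest at an endpoint. The endpoint $\epsilon$ gives $G^2\epsilon^{-k_*}$, and the endpoint $1$ gives $G^2(\epsilon^{-2}+\sigma^2\epsilon^{-4})$. ∎
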